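# An Empirical Bayes Characterization of the Log-Euclidean Metric on the Manifold of Symmetric Positive-Definite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage estimators for the means of many Log-Normal distributions on the manifold of symmetric positive-definite matrices can be tuned optimally, with unknown covariance matrices, when the loss is the squared Log-Euclidean distance. This metric is usually chosen for ease of computation. We show that it is also singled out statistically. Consider the complete analytic Riemannian metrics that are invariant under rotation, scaling and inversion, and whose distances grow at most linearly in the matrix logarithm. With two observations per mean, asymptotically optimal tuning is possible if and only if the metric is Log-Euclidean. With three observations it is possible for every such metric and every matrix size. In particular, we obtain an asymptotically optimal shrinkage estimator under the affine-invariant metric. For that metric we show that the minimax regret with $p$ means is $\exp\{-\Theta(\log p/\log\log p)\}$, so no unbiased risk estimate with locally bounded variance exists.

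## 1 Introduction

Diffusion tensors, deformation tensors and covariance descriptors are points of $P_N$, the manifold of $N\times N$ symmetric positive-definite (SPD) matrices. An analysis of such data begins with the choice of a Riemannian metric, most often the Log-Euclidean or the affine-invariant one. The first is cheaper to compute and the second has more symmetry. In applications they often give similar answers (Arsigny et al. 2007; Schwartzman 2016). Many other metrics are available (Hiai and Petz 2009; Thanwerdas and Pennec 2023).

When many means are estimated together, shrinking them toward a common value reduces the risk (James and Stein 1961). The amount of shrinkage can be chosen by minimizing Stein's unbiased risk estimate, or SURE (Stein 1981; Xie et al. 2012). Yang, Doss and Vemuri (2020) carried this out on $P_N$. They observe $n$ Log-Normal replicates at each of $p$ sites, each site having its own unknown covariance matrix, and prove that SURE tuning is asymptotically optimal under the Log-Euclidean loss. They leave the affine-invariant metric open, citing the lack of closed-form expressions.

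Other work on shrinkage in curved spaces treats the noise level as known. McCormack and Hoff (2022) show that a geodesic James–Stein estimator, with a weight derived from an upper bound on the risk, asymptotically dominates the unbiased estimator in Hadamard spaces. Yang and Vemuri (2020) prove domination on abelian and compact Lie groups. Jaffe et al. (2026) estimate a first-order surrogate for the Bayes rule on compact manifolds. These results do not cover optimal tuning under a curved metric with unknown covariance matrices.

We ask whether the Log-Euclidean metric is only a convenience in this problem, or whether it permits something that other metrics do not. We keep the model and the estimators of Yang et al. (2020), and let the metric in the loss range over an infinite-dimensional class of invariant metrics. The worst-case regret relative to the best hyperparameters then behaves as follows on sufficiently large compact parameter sets.

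| Metric | $n=2$ | $n\ge3$ |
|---|---|---|
| Log-Euclidean | $O(1/p)$ | $O(1/p)$ |
| Affine-invariant | bounded away from $0$ | $\exp\{-\Theta(\log p/\log\log p)\}$ |
| Any other metric in the class | bounded away from $0$ | tends to $0$ |

The first row is a standard consequence of SURE. The other two rows are the contribution of this paper. The column $n=2$ rests on a rigidity theorem for the squared distance function.

Section 2 describes the metrics, the model and the regret. Section 3 states the results and Section 4 discusses their scope. All proofs are in the supplement.

## 2 Preliminaries

Throughout, $N\ge2$ and $n$ are fixed, $q=N(N+1)/2$, and $p\to\infty$. Positive constants $c$ and $C$ do not depend on $p$ and may change from line to line.

### 2.1 Invariant Riemannian Metrics on $P_N$

We identify the symmetric matrices with $\mathbb R^q$, write $|\cdot|$ for the Frobenius norm, and use the matrix logarithm as a global chart. A Riemannian metric is then a family of inner products $g_m$, $m\in\mathbb R^q$. Let $d(x,y)$ be the distance between $e^x$ and $e^y$, and let $D=d^2$. We write $\langle\cdot,\cdot\rangle_0$ and $|\cdot|_0$ for $g_0$ and its norm.

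**Definition 1.** The class $\mathcal G$ consists of the complete real-analytic Riemannian metrics on $P_N$ such that

(i) the maps $X\mapsto OXO^T$ for orthogonal $O$, $X\mapsto aX$ for $a>0$, and $X\mapsto X^{-1}$ are isometries;

(ii) $d(0,x)\le C|x|$ for all $x$.

For $g\in\mathcal G$, the function $D$ is continuous and is analytic near $(0,0)$. By (ii) and the Hopf–Rinow theorem,
$$
D(x,y)\le C(|x|^2+|y|^2),\qquad d(0,x)\to\infty\ \text{ as }|x|\to\infty. \tag{1}
$$

A metric is *Log-Euclidean* if $g_m$ does not depend on $m$. The Log-Euclidean members of $\mathcal G$ are $g(v,v)=\alpha\operatorname{tr}(v^2)+\beta(\operatorname{tr}v)^2$, with $\alpha>0$ and $\alpha+N\beta>0$ (Thanwerdas and Pennec 2023).

Further examples are kernel metrics in the sense of Hiai and Petz (2009). Let $\kappa$ be positive, even and analytic with $\kappa(0)=1$. In an eigenbasis of $m$, with eigenvalues $m_j$, put
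$$
g_m(v,v)=\sum_{j,k}\kappa(m_j-m_k)\,v_{jk}^2 .
$$
These metrics have $d(0,x)=|x|$ and belong to $\mathcal G$. The choice $\kappa(s)=\{\sinh(s/2)/(s/2)\}^2$ gives the affine-invariant metric, for which
$$
D(x,y)=\operatorname{tr}\log^2(e^{-x}e^y)\ \ge\ |x-y|^2 \tag{2}
$$
(Bhatia 2007, Section 6.1).

### 2.2 The Log-Normal Model

We observe independent $X_{ij}\sim\mathrm{LN}(M_i,\Sigma_i)$ for $i\le p$ and $j\le n$. This means that $Y_{ij}=\log X_{ij}\sim N(\theta_i,\Sigma_i)$, where $\theta_i=\log M_i$. All $M_i$ and $\Sigma_i$ are unknown.

Put $V_i=\Sigma_i/n$ and $\bar Y_i=n^{-1}\sum_jY_{ij}$. We use the contrasts
$$
Z_{i1}=\frac{Y_{i1}-Y_{i2}}{\sqrt{2n}},\qquad Z_{i2}=\frac{Y_{i1}+Y_{i2}-2Y_{i3}}{\sqrt{6n}},
$$
the second only when $n\ge3$. The vectors $\bar Y_i-\theta_i$, $Z_{i1}$ and $Z_{i2}$ are independent $N(0,V_i)$. We omit the index $i$ when discussing one site.

### 2.3 Shrinkage Estimators and Their Regret

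The conjugate prior of Yang et al. (2020), with hyperparameters $\lambda$ and $\mu$, leads to the estimators
$$
\widehat M_i^{\eta}=\exp(t\bar Y_i+b),\qquad \eta=(t,b), \tag{3}
$$
where $t=n/(n+\lambda)$ and $b=(1-t)\log\mu$. We let $\eta$ range over the closure $\mathcal T=[0,1]\times\mathbb R^q$. The loss and risk are
$$
L(\eta)=\frac1p\sum_{i=1}^pD(t\bar Y_i+b,\theta_i),\qquad
R(\eta)=EL(\eta)=\frac1p\sum_{i=1}^pr(\eta;\theta_i,V_i),
$$
where $r(\eta;\theta,V)=ED(t\bar Y+b,\theta)$.

A *tuning rule* $\hat\eta$ is any $\mathcal T$-valued function of all the data, possibly randomized. Its *regret* is $EL(\hat\eta)-\inf_{\mathcal T}R$. For $B\ge1$ let
$$
\Omega_B=\{(\theta,V):|\theta|\le B,\ B^{-1}I\preceq nV\preceq BI\},
$$
and define the minimax regret
$$
\mathcal R_p(g,n,B)=\inf_{\hat\eta}\ \sup_{(\theta_i,V_i)\in\Omega_B,\ i\le p}\Big\{EL(\hat\eta)-\inf_{\mathcal T}R\Big\}.
$$

## 3 Optimal Shrinkage Under a General Metric

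### 3.1 Tuning with Two Replicates

Our main result characterizes the Log-Euclidean metrics.

**Theorem 1.** *Let $g\in\mathcal G$.*

*(i) If $g$ is Log-Euclidean, then for every $n\ge2$ and $B\ge1$ there is a $C$ with $\mathcal R_p(g,n,B)\le C/p$.*

*(ii) If $g$ is not Log-Euclidean, then $\liminf_{p\to\infty}\mathcal R_p(g,2,B)>0$ for all sufficiently large $B$.*

The obstruction in (ii) is a differential equation. For $u,v\in\mathbb R^q$, define on functions of $(x,y)$ the operator
$$
J_{uv}=\partial_u^x\partial_v^y-\partial_v^x\partial_u^y .
$$
This is the ultrahyperbolic operator of John (1938). Unless $J_{uv}^2D$ vanishes near the origin, we construct two distributions of $(\theta,V)$ that give a pair of replicates exactly the same law, but have no optimal hyperparameter in common. The theorem then follows from a geometric statement.

**Proposition 1.** *Let $g\in\mathcal G$. If $J_{uv}^2D=0$ near $(0,0)$ for all $u,v$, then $g$ is Log-Euclidean.*

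**Remark.** At the origin, $J_{uv}^2D$ equals $-4$ times the unnormalized sectional curvature of the pair $u,v$. For the affine-invariant metric this value is $|uv-vu|^2$. Flatness is not sufficient, however. If $x_\circ$ denotes the traceless part of $x$, the pullback of the Frobenius metric by $x\mapsto x+\frac12e^{-|x_\circ|^2}x_\circ$ is a flat member of $\mathcal G$ to which Theorem 1(ii) applies.

### 3.2 Tuning with Three or More Replicates

A third replicate removes the obstruction. Let $\zeta=\bar Y+\mathrm iZ_1$, with $\mathrm i$ the imaginary unit. The law of $\zeta-\theta$ is unchanged by multiplication by a complex number of modulus one. Hence $EP(\zeta)=P(\theta)$ for every polynomial $P$, a device due to Stefanski (1989) and Stefanski et al. (2005). Conditioning on $Z_2$ gives
$$
Ef(\zeta+Z_2,\zeta)=Ef(\bar Y,\theta)\qquad\text{for every polynomial }f. \tag{4}
$$
One contrast cancels the noise in both arguments, and the other restores it in the first. This works in every dimension.

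For a nonpolynomial loss under weak moment conditions, we replace the imaginary noise by extrapolation from real noise levels. This follows the simulation-extrapolation idea of Cook and Stefanski (1994) and Devanarayan and Stefanski (2002). Let
$$
K=\lceil\sqrt{\log p}\,\rceil+2,\qquad \tau=(\log K)^{-1/2},\qquad c_k=\prod_{l=1}^k(1-\tau/l),
$$
and define weights $w_j$ by the polynomial identity
$$
\sum_{j=0}^Kw_jx^j=\sum_{k=0}^Kc_k(1-x)^k .
$$
With $\Theta_{ij}=\bar Y_i+\sqrt j\,Z_{i1}$, our risk estimate is
$$
U(\eta)=\frac1p\sum_{i=1}^p\sum_{j=0}^Kw_j\,D\big(t(\Theta_{ij}+\sqrt{1-\tau}\,Z_{i2})+b,\ \Theta_{ij}\big). \tag{5}
$$
Let $\hat\eta$ minimize $U$ over the grid $\mathcal N_p=\{\eta\in\mathcal T\cap K^{-1}\mathbb Z^{q+1}:|b|\le\log K\}$.

**Theorem 2.** *Let $g\in\mathcal G$ and $n\ge3$. Suppose that for some $\delta>0$,*
$$
\limsup_{p\to\infty}\frac1p\sum_{i=1}^p\big(|\log M_i|^2+\operatorname{tr}\Sigma_i\big)^{1+\delta}<\infty. \tag{6}
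$$
*Then $EL(\hat\eta)-\inf_{\mathcal T}R\to0$. The convergence is uniform over parameters in any $\Omega_B$.*

Condition (6) is weaker than the hypotheses of Theorem 4 of Yang et al. (2020). The covariance term in their loss is tuned separately and does not involve the metric on $P_N$. Theorem 2 therefore extends their optimality statement for the means to every metric in $\mathcal G$, including the affine-invariant metric.

### 3.3 The Rate Under the Affine-Invariant Metric

Although optimal tuning is possible under the affine-invariant metric, the regret decays more slowly than every power of $p$.

**Theorem 3.** *Let $g$ be the affine-invariant metric, $n\ge3$ and $B\ge2$. For all large $p$,*
$$
\exp\Big(-\frac{C\log p}{\log\log p}\Big)\le\mathcal R_p(g,n,B)\le\exp\Big(-\frac{c\log p}{\log\log p}\Big).
$$
*The lower bound holds for every $n\ge1$, even if it is known that all $\Sigma_i=I$.*

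**Corollary 1.** *Under the affine-invariant metric, for any $n\ge 1$, there is no family of statistics $U_\eta$ of the data at one site such that $EU_\eta=r(\eta;\theta,V)$ and $EU_\eta^2$ is bounded on compact sets of $(\eta,\theta,V)$.*

The proof uses polynomial approximation and moment matching, as in Lepski et al. (1999) and Cai and Low (2011). Kang et al. (2026) obtain an upper bound of the same form for empirical Bayes estimation of an analytic function of a scalar mean with known noise. Theorem 3 gives both bounds, allows unknown covariance matrices, and shows that the slow rate already arises in choosing $q+1$ hyperparameters.

## 4 Discussion and Conclusions

In the Log-Normal model, the choice of metric determines how much data optimal shrinkage requires. In a design with two scans per site, the Log-Euclidean metrics are the only members of $\mathcal G$ for which the best hyperparameters can always be learned. A third scan suffices for all of $\mathcal G$. Under the affine-invariant metric, the missing SURE with locally bounded variance does not exist, so better closed forms could not supply it.

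The lower bounds are worst-case statements about rules that select an estimator from the family (3). They say nothing about estimators outside that family, and the regret in Theorem 1(ii) may be numerically small. The rules in Theorems 2 and 3 are designed for the proofs and have not been tested numerically. We have not determined the best constant in the exponent of Theorem 3, or whether Proposition 1 holds without analyticity or inversion invariance.

---

# Supplement

## S1 Preliminary Results

**Lemma 1.** *For the affine-invariant metric and real $x,\theta_0$, the function $D(x,\cdot)$ extends holomorphically to the complex ball $|\theta-\theta_0|<e^{-2|\theta_0|}/6$, where it is bounded by $C(1+|x|^2+|\theta_0|^2)$. Moreover, for real $x,\theta$ and every multi-index $\alpha$,*
$$
|\partial_x^\alpha D(x,\theta)|\le C_\alpha e^{2|\alpha||x|}(1+|x|^2+|\theta|^2). \tag{7}
$$

*Proof.* In this ball, $\|e^\theta-e^{\theta_0}\|_{\rm op}\le|\theta-\theta_0|e^{|\theta_0|+1}\le\frac12e^{-|\theta_0|}$. If $e^\theta z=\lambda e^xz$ with $z\neq0$, it follows that
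$$
\lambda=(1+\epsilon)\,\frac{z^*e^{\theta_0}z}{z^*e^xz}\qquad\text{with }|\epsilon|\le\tfrac12 .
$$
Thus every eigenvalue of $e^{-x}e^\theta$ has positive real part and satisfies $|\log\lambda|\le1+|x|+|\theta_0|$. The formula in (2), with the principal logarithm, gives the extension. The symmetry of $D$ and Cauchy's estimates give (7). ∎

Now fix $g\in\mathcal G$, $n$ and $B$. By (1), we can choose $A$ so large that
$$
\ell(y,\theta)=\inf\{D(ty+b,\theta):0\le t\le1,\ |b|\ge A\}
$$
satisfies $E\ell(\bar Y,\theta)\ge r(0;\theta,V)+1$ throughout $\Omega_B$. For parameters in $\Omega_B$, the risk is therefore minimized in $\mathcal T_A=\{\eta\in\mathcal T:|b|\le A\}$.

**Lemma 2.** *There is a sequence $e_p\to0$, depending only on $g,n,B$, with the following properties. For the affine-invariant metric one can take $e_p=Cp^{-1/(q+3)}$.*

*(i) If the parameters lie in $\Omega_B$ and are either fixed or drawn independently, then $E\sup_{\mathcal T_A}|L-EL|\le e_p$.*

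*(ii) Let $G_\pm$ be probability measures on $\Omega_B$, and let $Q_\pm$ be the resulting marginal laws of the data at one site. Put*
$$
R_\pm=\int r\,dG_\pm,\qquad \gamma=\inf_{\mathcal T}(R_++R_-)-\inf_{\mathcal T}R_+-\inf_{\mathcal T}R_- .
$$
*The worst-case regret of any tuning rule, over parameters in the supports of $G_\pm$, is at least*
$$
\tfrac12\min(\gamma,1)\{1-p\,\mathrm{TV}(Q_+,Q_-)\}-e_p .
$$

*Proof.* (i) Let $\omega(\epsilon)$ be the supremum over $\Omega_B$ of the expected modulus of continuity, at scale $\epsilon$, of $\eta\mapsto D(t\bar Y+b,\theta)$ on $\mathcal T_A$. Continuity and (1) give $\omega(\epsilon)\to0$. For the affine-invariant metric, (7) gives $\omega(\epsilon)\le C\epsilon$. Each $L(\eta)$ has variance at most $C/p$, so an $\epsilon$-net yields
$$
E\sup_{\mathcal T_A}|L-EL|\le2\omega(\epsilon)+C\epsilon^{-(q+1)/2}p^{-1/2}.
$$
Take $\epsilon=p^{-1/(q+3)}$.

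(ii) Draw the parameters independently from $G_\pm$. The expected oracle risk is at most $\inf R_\pm$, so the average regret is at least $E_\pm L(\hat\eta)-\inf R_\pm$.

Let $\tilde L=L$ on $\mathcal T_A$ and $\tilde L=p^{-1}\sum_i\ell(\bar Y_i,\theta_i)$ elsewhere. Then $\tilde L\le L$. After adding $Cp^{-1/2}$ to $e_p$, we have $E_\pm\sup_{\mathcal T}|\tilde L-E_\pm\tilde L|\le e_p$.

The deterministic functions $f_\pm(\eta)=E_\pm\tilde L(\eta)-\inf R_\pm$ are nonnegative, and their sum is at least $\min(\gamma,1)$. Hence
$$
E_+f_+(\hat\eta)+E_-f_-(\hat\eta)\ge\min(\gamma,1)\{1-\mathrm{TV}(Q_+^{\otimes p},Q_-^{\otimes p})\}.
$$
Subadditivity of total variation completes the proof. ∎

## S2 Derivation of the Risk Identities

Let $\phi_V$ be the $N(0,V)$ density on $\mathbb R^q$. For vectors $u,v\in\mathbb R^q$, let $\partial^V_{uv}$ denote differentiation in $V$ along the $q\times q$ matrix $uv^T+vu^T$. Define constant-coefficient operators on functions of $(\theta,V)$ by
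$$
\mathcal B_{uv}=\partial^V_{uv}-\partial^\theta_u\partial^\theta_v,\qquad
\mathcal A=\mathcal B_{uu}\mathcal B_{vv}-\mathcal B_{uv}^2 .
$$

**Lemma 3.** *(i) $\mathcal A[\phi_V(y-\theta)\phi_V(z)]=0$ for all $y,z$.*

*(ii) If $f$ is smooth and compactly supported, then $\mathcal A\,Ef(\bar Y,\theta)=-E(J_{uv}^2f)(\bar Y,\theta)$.*

*Proof.* The heat equation reads $\partial^V_{uv}\phi_V=\partial_u\partial_v\phi_V$. On the product in (i), $\mathcal B_{uv}$ therefore acts as $\partial^z_u\partial^z_v$. So $\mathcal A$ acts as $(\partial^z_u)^2(\partial^z_v)^2-(\partial^z_u\partial^z_v)^2=0$.

For (ii), let $X_u$ differentiate the first argument of $f$, and let $W_u$ be the sum of the derivatives in both arguments. Under the expectation, $\partial^V_{uv}$ acts as $X_uX_v$ and $\partial^\theta_u$ acts as $W_u$. Thus $\mathcal A$ acts as
$$
(X_u^2-W_u^2)(X_v^2-W_v^2)-(X_uX_v-W_uW_v)^2=-(X_uW_v-X_vW_u)^2=-J_{uv}^2 .\qquad∎
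$$

**Lemma 4.** *For the weights of Section 3.2 and all large $K$,*
$$
\epsilon_K:=\int(1+|z|^2)\Big|\sum_{j=0}^Kw_j\phi_{(j+1)I}(z)-\phi_{\tau I}(z)\Big|\,dz\le C(\log K)^Ce^{-\sqrt{\log K}/2}.
$$
*Also, $\sum_j|w_j|\le2^{K+1}$.*

*Proof.* The last claim follows from $0\le c_k\le1$.

The binomial series gives $x^\tau=\sum_{k\ge0}c_kx(1-x)^k$ for $0<x\le1$. With $x=e^{-|\xi|^2/2}$, the Fourier transform of the difference inside the absolute value is therefore $-\sum_{k>K}c_kx(1-x)^k$.

Fix an integer $m>q/2+2$. For $|\alpha|\le m$ and $k\ge2m$, the chain rule gives
$$
|\partial_\xi^\alpha\{x(1-x)^k\}|\le C(1+|\xi|)^m\,x(1+kx)^me^{-kx/2}\le C(1+|\xi|)^mx^{\tau/2}k^{-1+\tau/2}.
$$
Since $c_k\le k^{-\tau}$, the Sobolev $H^m$ norm of the Fourier transform is at most
$$
C\tau^{-m/2-q/4}\sum_{k>K}k^{-1-\tau/2}\le C\tau^{-C}K^{-\tau/2}.
$$
By the Cauchy–Schwarz inequality and Plancherel's theorem, $\epsilon_K$ is at most a constant times this norm. ∎

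## S3 Proofs of the Theorems

### Proof of Proposition 1

Put $z=y-x$ and $m_s=x+sz$. For a field $h$ of symmetric bilinear forms, define
$$
S_h(x,y)=\int_0^1h_{m_s}(z,z)\,ds,\qquad
\sigma_h=\partial_u^2h(v,v)+\partial_v^2h(u,u)-2\partial_u\partial_vh(u,v).
$$
For each $s$, in the variables $(m,z)=(m_s,y-x)$, the operator $J_{uv}$ becomes $\partial^m_u\partial^z_v-\partial^m_v\partial^z_u$. Consequently
$$
J_{uv}^2S_h(x,y)=2\int_0^1\sigma_h(m_s)\,ds. \tag{8}
$$

We use Saint-Venant's compatibility theorem in the following form (see Sharafutdinov 1994, Chapter 2). If $h$ is smooth on $\mathbb R^q$ and $\sigma_h=0$ for all $u,v$, then $h_m(z,z)=2\langle\partial_zF(m),z\rangle_0$ for a smooth map $F:\mathbb R^q\to\mathbb R^q$. The usual four-index hypothesis follows from $\sigma_h=0$ by polarization, as for a curvature tensor.

Suppose that $g$ is not constant. By analyticity, its expansion into homogeneous terms is $g=g_0+h^{(r)}+h^{(r+1)}+\cdots$ with $h^{(r)}\ne0$. Inversion invariance gives $g_{-m}=g_m$, so $r\ge2$. Every homogeneous Taylor term of $D$ is annihilated by $J^2_{uv}$. We derive a contradiction from the terms of degrees $r+2$ and $2r+2$.

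*Step 1: the term of degree $r+2$.* Let $\rho=|x|+|y|$ be small. Write the minimizing geodesic from $x$ to $y$ as $m_s+\xi_s$, with $\xi_0=\xi_1=0$. Its position and velocity are $O(\rho)$.

The Christoffel symbols have the form $\Gamma_m+O(|m|^r)$, where $\Gamma$ is homogeneous of degree $r-1$ and
$$
\langle\Gamma_m(z,z),v\rangle_0=\partial_zh^{(r)}_m(z,v)-\tfrac12\partial_vh^{(r)}_m(z,z).
$$
The geodesic equation gives $\|\xi\|_{C^1}=O(\rho^{r+1})$, and then
$$
\ddot\xi_s=-\Gamma_{m_s}(z,z)+O(\rho^{r+2}). \tag{9}
$$
The straight segment has energy $S_g$ and the geodesic has energy $D$. Expanding the energy about the geodesic, where its first variation vanishes, we obtain
$$
D=S_g-\int_0^1|\dot\xi_s|_0^2\,ds+O(\rho^{3r+2}). \tag{10}
$$

The term of degree $r+2$ in $D$ is thus $S_{h^{(r)}}$. Setting $x=y$ in (8) gives $\sigma_{h^{(r)}}=0$. Hence
$$
h^{(r)}_m(z,z)=2\langle\partial_zF(m),z\rangle_0 .
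$$
By retaining one Taylor term, we may take $F$ to be a homogeneous polynomial map of degree $k=r+1\ge3$. Substitution gives $\Gamma_m(z,z)=\partial_z^2F(m)$. In particular, $h^{(r)}$ determines $F$ uniquely. Rotation invariance of $g$ therefore implies
$$
F(OmO^T)=OF(m)O^T\qquad\text{for all orthogonal }O. \tag{11}
$$

*Step 2: the term of degree $2r+2$.* Integrating (9) gives
$$
\dot\xi_s=F(y)-F(x)-\partial_zF(m_s)+O(\rho^{r+2}).
$$
By (10), the term of degree $2r+2$ in $D$ is
$$
S_{\tilde h}(x,y)+|F(x)-F(y)|_0^2,\qquad\text{where }\ \tilde h_m(z,z)=h_m^{(2r)}(z,z)-|\partial_zF(m)|_0^2 .
$$
Applying $J^2_{uv}$ and using (8),
$$
\int_0^1\sigma_{\tilde h}(m_s)\,ds=J_{uv}^2\langle F(x),F(y)\rangle_0 .
$$
At $x=0$ the right side vanishes because $k\ge3$, while the left side equals $\sigma_{\tilde h}(y)/(2r-1)$. So $\sigma_{\tilde h}=0$, and for all $x,y,u,v$,
$$
\langle\partial_u^2F(x),\partial_v^2F(y)\rangle_0+\langle\partial_v^2F(x),\partial_u^2F(y)\rangle_0
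=2\langle\partial_u\partial_vF(x),\partial_u\partial_vF(y)\rangle_0 . \tag{12}
$$

*Step 3: a Hankel identity.* The polynomial identities (11) and (12) extend to complex symmetric matrices, with $\langle\cdot,\cdot\rangle_0$ extended bilinearly. Given $u$ and $v$, define $T_0,\dots,T_k$ by
$$
F(\alpha u+v)=\sum_{j=0}^k\binom kj\alpha^jT_j,
$$
so that $T_k=F(u)$. Put $H_{ij}=\langle T_i,T_j\rangle_0$. Taking $x=\alpha u+v$ and $y=\beta u+v$ in (12) and comparing coefficients gives
$$
H_{i+2,j}+H_{i,j+2}=2H_{i+1,j+1},\qquad0\le i,j\le k-2 .
$$
Each antidiagonal of $H$ is thus an arithmetic progression. Since $H$ is symmetric, the progression is constant. Hence $H_{ij}$ depends only on $i+j$.

*Step 4: use of the symmetries.* Let $e,f\in\mathbb R^N$ be orthonormal, and take $u=(e+\mathrm if)(e+\mathrm if)^T$ and $v=\bar u$. Let $O_\varphi$ be the rotation of their plane that multiplies $e+\mathrm if$ by $\exp(\mathrm i\varphi)$. By (11),
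$$
O_\varphi F(u)O_\varphi^T=\exp(2\mathrm ik\varphi)F(u).
$$
The left side is a trigonometric polynomial of degree at most two, so $T_k=F(u)=0$. Here $T_{k-j}=\overline{T_j}$, and Step 3 gives $\langle T_j,\overline{T_j}\rangle_0=H_{k0}=0$ for every $j$. All $T_j$ therefore vanish. It follows that $F(a)=0$ for
$$
a=(u+v)/2=ee^T-ff^T .
$$

Apply Step 3 again, with $u=a$ and any real $v$. Now $T_k=0$ and $|T_j|_0^2=\langle T_{j+1},T_{j-1}\rangle_0$ for $1\le j\le k-1$. Downward induction gives $T_1=0$, that is, $\partial_aF(v)=0$.

The matrices $a$ span the traceless symmetric matrices. Hence $F$, and with it $h^{(r)}$, is constant in every traceless direction. Scale invariance gives $g_{m+sI}=g_m$, so $h^{(r)}$ is also constant in the direction $I$. Being homogeneous of positive degree, it is zero. This is the required contradiction. ∎

### Proof of Theorem 1

*(i)* Let $\hat\eta$ minimize over $\mathcal T_A$ the unbiased risk estimate
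$$
U_0(\eta)=\frac1p\sum_i\big\{|(1-t)\bar Y_i-b|_0^2+(2t-1)|Z_{i1}|_0^2\big\},
$$
and let $\eta^*$ minimize $R$. Both $U_0-R$ and $L-R$ are quadratic polynomials in $\eta$ whose coefficients have second moments $O(1/p)$. The sum $\Lambda$ of their Lipschitz constants on $\mathcal T_A$ therefore satisfies $E\Lambda^2\le C/p$.

The Hessian of $R$ is at least $cI$, uniformly on $\Omega_B$. Thus
$$
c|\hat\eta-\eta^*|^2\le R(\hat\eta)-R(\eta^*)\le\Lambda|\hat\eta-\eta^*| .
$$
Since $U_0(\hat\eta)\le U_0(\eta^*)$, we get $L(\hat\eta)-L(\eta^*)\le\Lambda|\hat\eta-\eta^*|\le\Lambda^2/c$. Taking expectations proves (i).

*(ii)* By Proposition 1, there are $u,v$ such that the Taylor series of $J_{uv}^2D$ at the origin is nonzero. Let $P$ be its lowest-order term, of degree $j\ge0$.

*Step 1: a perturbation invisible to the data.* Choose $(b_0,\theta_0)$ with $P(b_0,\theta_0)\ne0$. Choose a smooth function $\chi\geq 0$, compactly supported in $\mathbb R^q\times P_q$, with $\int\chi P(b_0,\theta)\,d\theta\,dV\ne0$. Put $h=\mathcal A^*\chi$, where $\mathcal A^*$ is the formal adjoint.

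For $n=2$, the data at one site are equivalent to $(\bar Y,Z_1)$, with density $\phi_V(y-\theta)\phi_V(z)$. By Lemma 3(i),
$$
\int h(\theta,V)\,\phi_V(y-\theta)\phi_V(z)\,d\theta\,dV=0\qquad\text{for all }y,z. \tag{13}
$$
In particular $\int h=0$.

*Step 2: its effect on the risk.* Let $D_\epsilon(x,\theta)=\epsilon^{-2}D(\epsilon x,\epsilon\theta)$, and let $r_\epsilon$ be the one-site risk for this loss. Define
$$
H_\epsilon(\eta)=\int h\,r_\epsilon(\eta;\theta,V)\,d\theta\,dV,\qquad
\Pi(\eta)=-t^2\int\chi\,EP(t\bar Y+b,\theta)\,d\theta\,dV .
$$
We claim that, as $\epsilon\to0$,
$$
\epsilon^{-j-2}H_\epsilon\to\Pi\quad\text{in }C^1\text{ on compact subsets of }\{t>0\}. \tag{14}
$$

For $\eta$ in such a set and $(\theta,V)$ in the support of $\chi$, the density of $t\bar Y+b$ at $x$ and its gradient in $\eta$ are bounded by $Ce^{-c|x|^2}$. Let $D'$ be smooth, compactly supported and equal to $D$ near the origin. Then $D_\epsilon-D'_\epsilon$ vanishes for $|x|\le c/\epsilon$. By (1), replacing $D$ by $D'$ changes $H_\epsilon$ and its gradient by $O(e^{-c/\epsilon^2})$.

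After this replacement, Lemma 3(ii) turns $H_\epsilon$ into
$$
-t^2\int\chi\,E(J_{uv}^2D'_\epsilon)(t\bar Y+b,\theta)\,d\theta\,dV .
$$
Since $|\epsilon^{-j-2}J_{uv}^2D'_\epsilon-P|\le C\epsilon(|x|+|\theta|)^{j+1}$ everywhere, (14) follows.

The polynomial $\Pi$ vanishes at $t=0$, while the polynomial $\Pi/t^2$ is nonzero at $(0,b_0)$. So $\Pi$ is not constant, $h\ne0$, and the open set
$$
\mathcal O=\{\eta:0<t<1,\ \nabla\Pi(\eta)\ne0\}
$$
is nonempty.

*Step 3: two priors with different optima.* For a compactly supported prior $G$, let $\bar\theta$ be the mean of $\theta$. Put $s_G=E|\theta-\bar\theta|_0^2$ and $\nu_G=E|\bar Y-\theta|_0^2$. Under the loss $|x-\theta|_0^2$, the integrated risk has the unique minimizer $\eta_G$ given by
$$
t=\frac{s_G}{s_G+\nu_G},\qquad b=(1-t)\bar\theta .
$$
A suitable two-point prior $G_0$ has $\eta_{G_0}\in\mathcal O$. For small $\beta>0$, the prior $G=(1-\beta)G_0+\beta|h|/\|h\|_1$ also has $\eta_G\in\mathcal O$. Set
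$$
G_\pm=G\pm\beta h/\|h\|_1 .
$$
These are probability measures. By (13), they give the data the same law.

Let $R^\epsilon_\pm=\int r_\epsilon\,dG_\pm$ and $R^\epsilon=(R^\epsilon_++R^\epsilon_-)/2$. We have $D_\epsilon\to|x-\theta|_0^2$ locally uniformly, and $D_\epsilon\le C(|x|^2+|\theta|^2)$. So $R^\epsilon$ converges locally uniformly to the quadratic risk under $G$. Moreover, $d(0,x)\ge c\min(|x|,1)$ implies
$$
D_\epsilon(x,\theta)^{1/2}\ge c\min(|x|,1/\epsilon)-C|\theta| .
$$
For small $\epsilon$, the function $R^\epsilon$ therefore attains its minimum, and its minimizers lie in a fixed compact set. They converge to $\eta_G$ as $\epsilon\to0$.

By (14), we can fix $\epsilon$ so small that every minimizer has $0<t<1$ and $\nabla H_\epsilon\ne0$. Such a point cannot minimize both $R_+^\epsilon$ and $R_-^\epsilon$, because these functions are differentiable there and their difference is a nonzero multiple of $H_\epsilon$. Hence
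$$
\inf(R_+^\epsilon+R_-^\epsilon)>\inf R_+^\epsilon+\inf R_-^\epsilon .
$$

Finally, push $G_\pm$ forward by $(\theta,V)\mapsto(\epsilon\theta,\epsilon^2V)$. The marginal laws remain equal, and
$$
r\big((t,\epsilon b);\epsilon\theta,\epsilon^2V\big)=\epsilon^2r_\epsilon\big((t,b);\theta,V\big).
$$
The new priors are supported in $\Omega_B$ for all large $B$, and they have $\gamma>0$. Lemma 2(ii) completes the proof. ∎

### Proof of Theorem 2

We may take $\delta\le1$. Put $s_i=1+|\theta_i|^2+\operatorname{tr}\Sigma_i$, and let $P_p$ be the average of the laws of $(\bar Y_i,\theta_i)$. By (6), $|y|^2+|\theta|^2$ is uniformly integrable under the measures $P_p$. Introduce the intermediate risk
$$
R^\tau(\eta)=\frac1p\sum_iED\big(t(\theta_i+\sqrt\tau Z_{i1}+\sqrt{1-\tau}Z_{i2})+b,\ \theta_i+\sqrt\tau Z_{i1}\big).
$$

*Comparison of $R^\tau$ with $R$.* The first argument of $D$ has the law of $t\bar Y_i+b$. The triangle and Minkowski inequalities give
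$$
\sup_{\mathcal T}\big|\sqrt{R^\tau}-\sqrt R\,\big|\le\omega_p,\qquad
\omega_p^2=\int D\big(\theta,\theta+\sqrt\tau(y-\theta)\big)\,dP_p . \tag{15}
$$
Continuity of $D$, the bound (1) and uniform integrability imply $\omega_p\to0$.

*Comparison of $U$ with $R^\tau$.* Define
$$
\Phi_i(z)=ED\big(t(\theta_i+V_i^{1/2}z+\sqrt{1-\tau}Z_{i2})+b,\ \theta_i+V_i^{1/2}z\big).
$$
The $i$th terms of $EU$ and $R^\tau$ are the integrals of $\Phi_i$ against $\sum_jw_j\phi_{(j+1)I}$ and $\phi_{\tau I}$, respectively. Since $\Phi_i(z)\le C(s_i+|b|^2)(1+|z|^2)$, Lemma 4 gives
$$
\max_{\mathcal N_p}|EU-R^\tau|\le C(\log K)^2\epsilon_K\to0 .
$$

For $\eta\in\mathcal N_p$, the $i$th summands of $U$ and $L$ have $L^{1+\delta}$ norms at most $CK2^Ks_i$. For independent centered variables, the inequality of von Bahr and Esseen (1965) states that $E|\sum\xi_i|^{1+\delta}\le2\sum E|\xi_i|^{1+\delta}$. The grid has at most $CK^{2q+1}$ points, so
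$$
E\max_{\mathcal N_p}|U-EU|+E\max_{\mathcal N_p}|L-R|\le CK^{2q+2}2^Kp^{-\delta/(1+\delta)}\to0 .
$$
It follows that $ER^\tau(\hat\eta)\le\min_{\mathcal N_p}R^\tau+o(1)$ and $EL(\hat\eta)=ER(\hat\eta)+o(1)$. Since $\min_{\mathcal N_p}R\le R(0)=O(1)$, two applications of (15) yield
$$
EL(\hat\eta)=\min_{\mathcal N_p}R+o(1).
$$

*Removal of the grid.* Tightness of the $P_p$ and (1) give an $A$, independent of $p$, such that $R(\eta)>R(0)$ whenever $|b|>A$. Uniform integrability makes the risks $R$ equicontinuous on $\mathcal T_{A+1}$. The grid becomes dense there, so $\min_{\mathcal N_p}R-\inf_{\mathcal T}R\to0$.

All these estimates depend on the parameters only through the moment bound in (6). They are therefore uniform on $\Omega_B$. ∎

### Proof of Theorem 3

**Upper bound.** In this proof $K$ is a new integer parameter. For $\eta\in\mathcal T_A$, put $f_\eta(y,\theta)=D(ty+b,\theta)$.

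By Lemma 1, $f_\eta(y,\cdot)$ is holomorphic and bounded by $C(1+|y|^2)$ on a fixed complex neighborhood of $[-B,B]^q$. Bernstein's bound for Chebyshev coefficients, applied in each coordinate, gives
$$
f_\eta(y,\theta)=\sum_\alpha a_\alpha(y)\,\mathsf T_\alpha(\theta/B),\qquad |a_\alpha(y)|\le C(1+|y|^2)e^{-c|\alpha|},
$$
uniformly in $\eta$. Here the $\mathsf T_\alpha$ are products of Chebyshev polynomials.

Let $\nu=N(0,BI)$, and let $\mathsf P_K$ be the orthogonal projection in $L^2(\nu)$ onto polynomials of degree at most $K$. Define
$$
f_{\eta,K}(y,\theta)=\sum_{|\alpha|\le K}(\mathsf P_Ka_\alpha)(y)\,\mathsf T_\alpha(\theta/B).
$$

To bound the bias, fix $(\theta,V)\in\Omega_B$, and let $\lambda$ be the density of $N(\theta,V)$ with respect to $\nu$. Put
$$
\varrho^2=1-\frac1{2nB^2},\qquad V'=\varrho^{-2}\{V-(1-\varrho^2)BI\}.
$$
Then $cI\preceq V'\preceq BI$, so the density $\lambda'$ of $N(\theta/\varrho,V')$ with respect to $\nu$ has bounded $L^2(\nu)$ norm. The Ornstein–Uhlenbeck operator with correlation $\varrho$ maps $\lambda'$ to $\lambda$, and it multiplies Hermite polynomials of degree $k$ by $\varrho^k$. Hence $\|\lambda-\mathsf P_K\lambda\|_{L^2(\nu)}\le C\varrho^K$. Since
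$$
E(a_\alpha-\mathsf P_Ka_\alpha)(\bar Y)=\int a_\alpha(\lambda-\mathsf P_K\lambda)\,d\nu,
$$
summing over $\alpha$ gives
$$
|Ef_{\eta,K}(\bar Y,\theta)-r(\eta;\theta,V)|\le Ce^{-cK}. \tag{16}
$$

With $\zeta_i=\bar Y_i+\mathrm iZ_{i1}$, set
$$
U_K(\eta)=\frac1p\sum_i\operatorname{Re}f_{\eta,K}(\zeta_i+Z_{i2},\zeta_i).
$$
By (4) and (16), its bias is at most $Ce^{-cK}$. The polynomial $f_{\eta,K}$ has degree at most $2K$ and bounded coefficients in the basis of products of normalized Hermite and Chebyshev polynomials. Its monomial coefficients therefore have absolute sum at most $(CK)^{CK}$. Gaussian moment bounds give $\operatorname{Var}U_K(\eta)\le(CK)^{CK}/p$.

Minimize $U_K$ over an $e^{-K}$-net of $\mathcal T_A$ with at most $Ce^{(q+1)K}$ points. By (7), $R$ is uniformly Lipschitz on $\mathcal T_A$. Together with Lemma 2(i), this bounds the regret by
$$
Ce^{-cK}+(CK)^{CK}p^{-1/2}+e_p .
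$$
Taking $K=\lfloor c'\log p/\log\log p\rfloor$ with $c'$ small proves the upper bound.

**Lower bound.** Fix $\Sigma_i=I$. Let $u=E_{11}-E_{22}$ and $v=E_{12}+E_{21}$, where the $E_{jk}$ are matrix units. A $2\times2$ calculation in (2) gives
$$
D(\alpha v,su)=2\operatorname{arccosh}^2(\cosh\alpha\cosh s).
$$
Differentiating in the first argument,
$$
\partial_vD(0,su)=0,\qquad\partial_v^2D(0,su)=4\psi(s^2), \tag{17}
$$
where
$$
\psi(z)=\sqrt z\coth\sqrt z=1+\sum_{j\ge1}\frac{2z}{z+\pi^2j^2}.
$$

*Step 1: moment matching.* Let $K=\lceil2\log p/\log\log p\rceil$. Let $l$ be $\mathrm{Binomial}(K,1/2)$, conditioned to be even under $F_+$ and odd under $F_-$. Let $S=\pm\sqrt{l/K}$ with an independent fair sign. We regard $F_\pm$ as the laws of $\theta=Su$. They are supported in $|\theta|\le2$.

The $K$th finite difference annihilates polynomials of degree less than $K$. So the moments of $S$ of order less than $2K$ agree under $F_+$ and $F_-$.

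The standardized coordinate of $\bar Y$ along $u$ is sufficient and has conditional law $N(\sqrt{2n}\,S,1)$. Expanding its density in Hermite polynomials shows that the marginal laws under $F_\pm$ have total variation distance at most
$$
\Big(\sum_{j\ge2K}\frac{(2n)^j}{j!}\Big)^{1/2}\le(C/K)^K=o(1/p). \tag{18}
$$

The $K$th derivatives of the terms in the series for $\psi$ all have the same sign. The term $j=1$ gives $|\psi^{(K)}|\ge K!(1+\pi^2)^{-K}$ on $[0,1]$. By the mean value theorem for finite differences,
$$
|E_+\psi(S^2)-E_-\psi(S^2)|\ge2^{1-K}K^{-K}K!\,(1+\pi^2)^{-K}\ge60^{-K}=:\Delta. \tag{19}
$$

*Step 2: separation of the gradients.* Let $H(\eta)=\int r(\eta;\theta,I/n)\,d(F_+-F_-)$, and let $\partial_v$ act on $b$. By (7), the derivatives of $r$ in $\eta$ up to order three are bounded for $|b|\le3$ and $|\theta|\le2$. The same then holds for $H$, with bounds independent of $K$.

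By (17) and (19), $\partial_vH(0)=0$ and $|\partial_v^2H(0)|\ge4\Delta$. Put $a=c_1\Delta v$ and $\eta_a=(0,a)$. For sufficiently small constants $c_1,c_2$, Taylor's theorem gives
$$
|\partial_vH(\eta)|\ge c_1\Delta^2\qquad\text{whenever }|\eta-\eta_a|\le c_2\Delta^2. \tag{20}
$$

*Step 3: separation of the optima.* Take the priors $G_\pm=(1-\epsilon)\delta_a+\epsilon F_\pm$ with $\epsilon=c_3\Delta^4$. Then $\inf R_\pm\le R_\pm(\eta_a)\le C\epsilon$. By the inequality in (2),
$$
R_\pm(\eta)\ge\tfrac12\{|ta+b-a|^2+t^2q/n\}\ge c|\eta-\eta_a|^2 .
$$

Suppose that the two excess risks $R_\pm(\eta)-\inf R_\pm$ sum to at most $\epsilon$. Then $|\eta-\eta_a|\le C\sqrt\epsilon$, which is at most $c_2\Delta^2$ if $c_3$ is small. Since $R_+-R_-=\epsilon H$, (20) shows that one of $|\partial_vR_\pm(\eta)|$ is at least $c_1\epsilon\Delta^2/2$. Second derivatives are bounded, so a step in $b$ along $v$ or $-v$ lowers that risk by at least $c\epsilon^2\Delta^4$. Therefore
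$$
\gamma\ge\min(\epsilon,c\epsilon^2\Delta^4)\ge c\,60^{-12K}.
$$
Lemma 2(ii) and (18) now give a worst-case regret of at least $c\,60^{-12K}-Cp^{-1/(q+3)}$. This proves the lower bound. The argument applies to every $n\ge1$. ∎

### Proof of Corollary 1

If such statistics existed, we could average them over the sites and minimize the average over a $p^{-1/(q+3)}$-net of $\mathcal T_A$. The argument for Lemma 2(i) would give regret $O(p^{-1/(q+3)})$, uniformly on $\Omega_2$. This contradicts the lower bound in Theorem 3. ∎
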